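# A sharp dimension threshold for semiparametric model averaging of conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional quantile can be forecast by an affine combination of one-dimensional marginal quantile functions. We ask how many such functions can be combined before the oracle property of the estimated weights is lost. We construct a bias-corrected estimator that recovers the $s$ nonzero weights among exponentially many candidates, estimates the standardized weights at rate $\sqrt{s/n}$, and is asymptotically normal. The averaging model may be misspecified, and the marginal functions may be weak or constant. For marginal functions of Hölder smoothness $\beta$, and a conditional density that is sufficiently smooth in the response, $s$ may grow like $n^\gamma$ for any $\gamma<(2\beta-1)/(2\beta+1)$. A minimax lower bound shows that no estimator can improve this exponent. For $\beta=2$ the threshold is $n^{3/5}$.

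**Keywords:** Bias correction; Minimax lower bound; Model averaging; Oracle property; Quantile regression

## 1. Introduction

Forecasters often have many predictors and little knowledge of how they act on the response. Model averaging addresses this by fitting several simple models and letting the data weight them. Li et al. (2015) took the one-dimensional nonparametric regressions of the response on each predictor as the candidate models. Chen et al. (2018) added screening and penalization to handle a very large number of predictors.

Tu et al. (2018) and De Gooijer and Zerom (2019) carried this idea from means to quantiles; see also Tu et al. (2021) and, for a version with screening, Guo et al. (2023). Related work averages richer semiparametric quantile models (Guo and Zhang, 2022; Lv and Ma, 2026). Our starting point is Theorem 2 of Tu et al. (2018), and our detailed comparisons refer to that text. For $p$ predictors with $p^2/n\to0$ and twice differentiable marginal quantile functions, it asserts that some local minimizer of a penalized check loss is $\sqrt{n/p}$-consistent, sparse and asymptotically normal.

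Two hypotheses of that theorem leave the high dimensional problem open. First, it requires $np\{h^2+(nh)^{-1/2}\}\to0$, although this quantity is at least $n^{3/5}$ for every bandwidth $h$. Second, it bounds the eigenvalues of the Gram matrix of the marginal functions above and below. Under standard density conditions this forces $p$ to stay bounded (Proposition 1). The reason is that one response cannot depend strongly on each of many weakly dependent predictors. A theory for many weights must therefore handle marginal functions that shrink to constants while their estimation errors accumulate.

This paper makes three contributions.

1. We prove the three parts of the oracle property for an explicit estimator, with $\log p$ growing as a power of $n$. The rate is $\sqrt{s/n}$, where $s$ is the number of nonzero weights. For twice differentiable marginal functions, $s$ may be as large as $n^{3/5-\epsilon}$, provided the conditional density is smooth enough in the response.
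2. We obtain the influence function under misspecification and heteroscedasticity. It corrects the earlier variance formula even for fixed $s$.
3. We prove that the exponent $3/5$, and in general $(2\beta-1)/(2\beta+1)$, cannot be exceeded by any procedure, even one that is told which weights are nonzero.

To our knowledge, neither a limit theory with many weak marginal functions nor a lower bound was previously available for these weights.

Several ingredients are borrowed. Piecewise polynomial quantile estimation goes back to Chaudhuri (1991), and smoothing of the quantile score with higher order kernels to Horowitz (1998). Our screening step, and the idea of bounding the number of surviving predictors by an eigenvalue, follow Fan et al. (2011) and He et al. (2013). Removing bias by inserting independent estimates into a Taylor expansion is the device of Koltchinskii and Li (2023). Related higher order corrections appear in Robins et al. (2008), Newey and Robins (2018), Bonhomme et al. (2026), Chang and Kuchibhotla (2026) and Zhang et al. (2026). Here the target is a growing vector, defined through an unknown conditional distribution and estimated regressors of vanishing variance, and we apply the device inside a Newton iteration. The lower bound perturbs the design and the regression together, as in Robins et al. (2009), and integrates out a Gaussian prior, as in work on dense linear models such as Verzelen and Gassiat (2018).

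Section 2 describes the estimator and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model approximation and estimation method

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, whose law may change with $n$. The levels $\tau,\tau_1,\dots,\tau_p$ lie in a fixed compact subset of $(0,1)$. Put $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $m_j(x)$ be the $\tau_j$th quantile of $Y$ given that the $j$th predictor $X_j$ equals $x$. Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $m_j(X_j)$. The optimal average is
$$q(X)=w_{o0}+\sum_{j=1}^pw_{oj}\{m_j(X_j)-\mu_j\},\tag{1}$$
where $w_o$ minimizes $E[\rho_\tau\{Y-q(X)\}-\rho_\tau(Y)]$. Centering affects only the intercept. We do not assume that $q$ is the conditional quantile of $Y$ given $X$. Write $S=\{j\ge1:w_{oj}\ne0\}$ and $s=|S|$.

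The procedure uses a smoothness index $\beta\ge1$, an integer $\ell\ge1$, and a number $d=d_n\ge1$ such that $\sigma_j^2\ge1/d$ on $S$. Lemma 1 shows that $s=O(d)$, so $d$ is an effective dimension.

Let $K_0$ and $K$ be the smallest powers of two not below $n^{1/(2\beta+1)}$ and $(nd)^{1/(2\beta)}\log n$, respectively. Let $B(x)$ collect the functions $\sqrt K(Kx-i)^kI(i\le Kx<i+1)$ for integers $0\le i<K$ and $0\le k<\beta$, with the last cell closed. Take a smooth function $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$, and set
$$b=\frac{(nd)^{-1/(2\ell+2)}}{\log n},\qquad G(u)=\int_{-\infty}^{u/b}\mathcal K(v)\,dv.$$

We first estimate the weights on a given index set $A$. The data are divided into folds of size $N$. Each occurrence of $\mathbb P_N$ below is the average over a fold not used before, the same fold serving all $j\in A$.

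*Pilot step.* Let $\tilde m_j$ minimize $\mathbb P_N\rho_{\tau_j}\{Y-m(X_j)\}$ over piecewise polynomials $m$ of degree less than $\beta$ on $K_0$ equal cells. Put $\tilde{\mathcal M}=(1,(\tilde m_j-\mathbb P_N\tilde m_j)_{j\in A})^T$. Let $\tilde w$ minimize $\mathbb P_N\rho_\tau(Y-w^T\tilde{\mathcal M})$, and set
$$\tilde q=\tilde w^T\tilde{\mathcal M},\qquad \tilde H=\mathbb P_N\{G'(\tilde q-Y)\tilde{\mathcal M}\tilde{\mathcal M}^T\}.$$

*Marginal step.* With $B$ and $\tilde m_j$ evaluated at $X_j$, compute
$$\hat J_j=\mathbb P_N\{G'(\tilde m_j-Y)BB^T\},\qquad \hat U_j=\mathbb P_N[B\{\tau_j-G(\tilde m_j-Y)\}].$$
Obtain $\hat R_j$ from $\hat J_j$ by replacing each eigenvalue $x$ by $1/\max(x,c_0)$, where $c_0>0$ is a small constant. Put
$$\hat m_j=\tilde m_j+B^T\hat R_j\hat U_j,\qquad \hat{\mathcal M}=(1,(\hat m_j-\mathbb P_N\hat m_j)_{j\in A})^T.\tag{2}$$

*Weight step.* Let $w_{[0]}=\tilde w$. To construct $w_{[t+1]}$, produce $\ell$ copies $w_{[t]}^{(1)},\dots,w_{[t]}^{(\ell)}$ of $w_{[t]}$ and $\ell+1$ copies $\hat{\mathcal M}^{(0)},\dots,\hat{\mathcal M}^{(\ell)}$ of $\hat{\mathcal M}$. All copies share the pilot and otherwise use disjoint folds. With $D_i=w_{[t]}^{(i)T}\hat{\mathcal M}^{(i)}-\tilde q$, set
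$$\hat\psi=\tau-\sum_{k=0}^{\ell}\frac{G^{(k)}(\tilde q-Y)}{k!}D_1\cdots D_k,\qquad w_{[t+1]}=w_{[t]}^{(1)}+\tilde H^{-1}\mathbb P_N(\hat{\mathcal M}^{(0)}\hat\psi).\tag{3}$$
The empty product is one, and the output is zero if $\tilde H$ is singular. Because the factors in (3) are independent given the pilot, the conditional means of the iterates follow a deterministic Newton iteration.

We stop at $w_{[4\ell+5]}$, which uses a number $M$ of folds depending only on $\ell$. With $N=\lfloor n/M\rfloor$, let $\hat w(A)$ be the average of $w_{[4\ell+5]}$ over the $M$ cyclic shifts of the folds, extended by zero outside $A$.

It remains to choose $A$. On the first half of the sample, fit all $p$ marginal functions as in the pilot step, with $\lceil\{n/\log(np)\}^{1/(2\beta+1)}\rceil$ cells. Let $\tilde\sigma_j^2$ be the empirical variance of the fitted values, and put $\hat A=\{j:\tilde\sigma_j^2\ge1/(4d)\}$.

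Split the second half into $R$ equal blocks, where $R\to\infty$ and $16\log d\le R\le16\log n$. In each block compute $w_{[4\ell+5]}$ on $\hat A$, keeping $K_0,K,b$ unchanged, and let $\check w$ be the coordinatewise median. For a threshold $\lambda$, the final estimator is
$$\hat S=\{j\in\hat A:\tilde\sigma_j|\check w_j|>\lambda\},\qquad\hat w=\hat w(\hat S).\tag{4}$$
Only linear programs and matrix operations are needed.

## 3. The theoretical results

Let $F(y|x)$ and $f(y|x)$ be the conditional distribution function and density of $Y$ given $X$, and let $F_j,f_j$ be those given $X_j$. Define
$$f_o(x)=f(q(x)|x),\qquad f_{oj}(x)=f_j(m_j(x)|x),\qquad\chi(x)=\tau-F(q(x)|x).$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|g\|_r$ for the $L_r$ norm under the law of $(X,Y)$, and $\|g\|_*=\sup_{r\ge2}r^{-1/2}\|g\|_r$.

Let $\mathcal D=\{j:\sigma_j^2\ge1/(9d)\}$. For $j\in\mathcal D$ and $A\subset\mathcal D$, put
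$$Z_j=\frac{m_j(X_j)-\mu_j}{\sigma_j},\qquad Z_A=(1,(Z_j)_{j\in A})^T,\qquad H_A=E(f_oZ_AZ_A^T).$$
The following conditions involve constants $0<c<C$ that do not depend on $n$.

**(C1)** Each $X_j$ has a density between $c$ and $C$ on $[0,1]$. The derivatives of $m_j$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C$, and the last is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $C$.

**(C2)** The derivatives of $f(y|x)$ in $y$ of orders $0,\dots,\ell-1$ are bounded by $C$ and are $C$-Lipschitz in $y$. Moreover $f_j(y|x)\ge c$ when $|y-m_j(x)|\le c$.

**(C3)** For all centered functions $h_j(X_j)$, $j\in\mathcal D$,
$$\Big\|\sum_jh_j\Big\|_2^2\le C\sum_j\|h_j\|_2^2,\qquad\Big\|\sum_jh_j\Big\|_*^2\le C\sum_j\|h_j\|_\infty^2.$$

**(C4)** $\|v^TZ_{\mathcal D}\|_*\le C\|v\|$ for all $v$, and $\lambda_{\min}(H_{\mathcal D})\ge c$.

**(C5)** For $j\in S$, $|w_{oj}|\le C$ and $\sigma_j^2\ge1/d$.

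**(C6)** For $j\in\mathcal D$, $\|E\{\chi(X)|X_j\}\|_2\le C\sigma_j$.

Condition (C3) holds if $|\mathcal D|$ is bounded, or if the joint density of $(X_j)_{j\in\mathcal D}$ is at most a constant times the product of its marginals. Condition (C4) concerns standardized functions and ignores predictors with constant $m_j$. Condition (C6) limits the misspecification and holds trivially when (1) is the true conditional quantile. No smoothness in $x$ is required of the design density or of $f(y|x)$.

The next result explains why the eigenvalue condition must be standardized.

**Proposition 1.** *Under (C1) and (C2), if the eigenvalues of $(E[m_j(X_j)m_k(X_k)])_{j,k\le p}$ are bounded away from zero and infinity, then $p=O(1)$.*

The standardized weights are $\theta_{o0}=w_{o0}$ and $\theta_{oj}=\sigma_jw_{oj}$, and $\hat\theta$ is obtained from $\hat w$ in the same way. Fix $S\subset A\subset\mathcal D$, write $Z=Z_A$ and $H=H_A$, and index vectors by $\{0\}\cup A$.

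Let $J_j=E\{f_{oj}(X_j)B(X_j)B(X_j)^T\}$. By (C1) and (C2), its eigenvalues lie between two positive constants, and we take $c_0$ below half the lower one. For a function $\phi(X)$ and a vector $v$, put $a_j=(v_j/\sigma_j)\operatorname{Cov}\{\phi,B(X_j)\}$ and
$$\Lambda[\phi,v]=\sum_{j\in A}a_j^TJ_j^{-1}B(X_j)\big[\tau_j-G\{m_j(X_j)-Y\}\big]-(E\phi)\sum_{j\in A}v_jZ_j.\tag{5}$$
For a unit vector $e$, let $v=H^{-1}e$ and define
$$\varphi_e=v^TZ\,[\tau-G\{q(X)-Y\}]+\Lambda[\chi,v]-\Lambda[f_ov^TZ,\theta_o],\qquad\nu_e^2=\operatorname{Var}(\varphi_e).\tag{6}$$
Finally, put
$$\kappa^2=\min(d,1/b),\qquad \alpha=\frac1{2\beta}+\frac1{\ell+1}.$$

**Theorem 1.** *Assume (C1)–(C6), and let $d\le n^\gamma$ for a fixed $\gamma<(1-\alpha)/(1+\alpha)$. Suppose that*
$$d^{1+1/(2\beta)}\log p=o(n),\qquad \kappa\sqrt{R/n}=o(\lambda),\qquad\min_{j\in S}|\theta_{oj}|\ge2\lambda.\tag{7}$$
*Then, with $A=S$ in (6), the following hold.*

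*(i) $\|\hat\theta-\theta_o\|=O_p(\sqrt{(s+1)/n})$.*

*(ii) $\hat S=S$ with probability tending to one.*

*(iii) For every sequence of unit vectors $e$ supported on $\{0\}\cup S$, we have $\nu_e=O(\kappa)$ and*
$$\sqrt n\,e^T(\hat\theta-\theta_o)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi_e(X_i,Y_i)-E\varphi_e\}+o_p(1).$$
*If $\liminf\nu_e>0$, then $\sqrt n\,e^T(\hat\theta-\theta_o)/\nu_e\to N(0,1)$ in distribution.*

*For any nonrandom $S\subset A\subset\mathcal D$, parts (i) and (iii) also hold for $\hat w(A)$, with $A$ and $|A|$ in place of $S$ and $s$, and without (7).*

*Remark 1.* For $\beta=2$, the admissible exponent is $1/7$ at $\ell=1$, exceeds $1/2$ once $\ell\ge12$, and tends to $3/5$ as $\ell\to\infty$. The number of candidates enters only through $d^{5/4}\log p=o(n)$. If the active $\sigma_j$ are bounded away from zero, as in Tu et al. (2018), then $d$ can be taken constant. In that case $\ell=1$, $\log p=o(n)$ and $\sqrt n\min_{j\in S}|w_{oj}|\to\infty$ suffice, for suitable $R$ and $\lambda$.

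**Theorem 2.** *Fix $\beta\ge1$, $\ell\ge1$ and $\tau_j=\tau$. Let $d\to\infty$ be an integer with $d\le\min(n,p)$, and put*
$$\epsilon_n=\min\Big\{\sqrt d\,n^{-2\beta/(2\beta+1)}(\log n)^{-1/(4\beta+2)},\ d^{-1/2},\ n^{-1/4}\Big\}.$$
*There are constants $c,C,c_*>0$ with the following property. Let $\mathcal P_n$ be the class of laws satisfying (C1)–(C6) and $\min_{j\in S}|\theta_{oj}|\ge c_*\epsilon_n$. For all large $n$, every estimator $\hat w_1$ and every selection rule $\hat S$ satisfy*
$$\sup_{P\in\mathcal P_n:\,S=\{1,\dots,d\}}P\big(\sigma_1|\hat w_1-w_{o1}|\ge c_*\epsilon_n\big)\ge\frac13,\qquad\sup_{P\in\mathcal P_n}P(\hat S\ne S)\ge\frac13.$$

To combine the theorems, let $0<\gamma<1$, $d=\lfloor n^\gamma\rfloor\le p$ and $\log p=O(\log n)$. Call $\gamma$ *attainable* if for every $\epsilon>0$ there is an $\ell$ such that, whatever the constants $c,C$, some procedure satisfies
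$$P(\hat S=S)\to1\qquad\text{and}\qquad\sigma_j(\hat w_j-w_{oj})=O_p(n^{-1/2+\epsilon}).$$
This is required along every sequence of indices $j$ and every sequence of laws satisfying (C1)–(C6) and $\min_S|\theta_{oj}|\ge n^{-1/2+\epsilon}$.

**Corollary 1.** *The exponent $\gamma$ is attainable if $\gamma<(2\beta-1)/(2\beta+1)$. If $\gamma>(2\beta-1)/(2\beta+1)$, it is not attainable, and each of the two requirements fails on its own.*

*Remark 2.* The laws used in Theorem 2 have $s\in\{d-1,d\}$, so the threshold is one for the number of nonzero weights. The factor $n^\epsilon$ covers $\kappa\sqrt R$ in the signal condition and $\kappa$ in the error. Whenever $\nu_e=O(1)$, as in Example 1 below, Theorem 1 gives the error $O_p(n^{-1/2})$.

## 4. Examples

Write $\eta=Y-q(X)$ and $\eta_j=Y-m_j(X_j)$, with densities $f_\eta$ and $f_{\eta_j}$.

**Example 1.** Let $Y=\sum_{j\le s}g_j(X_j)+\varepsilon$, with independent uniform predictors. The error is independent of $X$ and has a fixed positive density with bounded derivatives, such as a normal or $t$ density. Suppose the $g_j$ are centered and have the smoothness in (C1), and that
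$$\|g_j\|_2^2\ge1/d,\qquad\|g_j\|_\infty\le C\|g_j\|_2,\qquad\sum_j\|g_j\|_2^2\le C.$$
Then $m_j-\mu_j=g_j$ and $w_{oj}=1$ for $j\le s$, while $m_j$ is constant for $j>s$. Also $\chi=0$ and $H=f_\eta(0)I$. Conditions (C1)–(C6) hold, and $s\asymp d$ is allowed. After rescaling, this covers the first simulation design of Tu et al. (2018), whose unstandardized Gram matrix is singular.

If $e$ is the $j$th coordinate vector, then $f_ov^TZ=Z_j$, and only the $j$th term of (5) survives. Since $Z_j$ is within $O(\sqrt dK^{-\beta})=o(1)$ of the span of $B$,
$$\nu_e^2=E\left\{\frac{\psi_\tau(\eta)}{f_\eta(0)}-\frac{\psi_{\tau_j}(\eta_j)}{f_{\eta_j}(0)}\right\}^2+o(1)=O(1).$$
Thus, for $\beta=2$, each standardized weight is estimated at rate $n^{-1/2}$ with as many as $n^{3/5-\epsilon}$ active predictors.

**Example 2.** Let the law of $((X_j)_{j\in S},Y)$ be fixed, and let $e_0=0$. Then $E\chi=0$ and $E(f_ov^TZ)=(Hv)_0=0$. For centered $\phi$, the function $a_j^TJ_j^{-1}B$ is the $f_{oj}$-weighted projection of $(v_j/\sigma_j)E(\phi|X_j)/f_{oj}$ on the span of $B$. Hence $\varphi_e$ converges in $L_2$ to
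$$v^TZ\psi_\tau(\eta)+\sum_{j\in S}\frac{E\{v_j\chi/\sigma_j-w_{oj}f_ov^TZ\mid X_j\}}{f_{oj}(X_j)}\,\psi_{\tau_j}(\eta_j).$$
The sum is a first-step adjustment of the type studied by Newey (1994). The corresponding term in Tu et al. (2018) lacks the factor $1/f_{oj}$, the centering of the marginal functions, and the misspecification term. As a check, take $s=1$ and $\tau_1=\tau$. Then $w_{o1}=1$ under every law, and our expression vanishes, as it should. The earlier expression generally does not.

## 5. Conclusion

We have determined the largest power of $n$ at which the number of averaged marginal quantile functions can grow while their weights can still be selected and estimated at essentially the parametric scale. Below that power, an explicit estimator has the oracle property.

The two bounds meet as $\ell\to\infty$. We do not claim that Theorem 1 is sharp for a fixed $\ell$, and we do not treat the boundary exponent. Condition (C3) excludes strong common factors when $|\mathcal D|\to\infty$. Finally, the number of folds grows quickly with $\ell$, and we have not studied the procedure numerically. A practical estimator with the same range would be of interest.

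## Appendix

Constants $c,C$ may change from line to line, and $n$ is large. Until the proof of Theorem 2, the set $S\subset A\subset\mathcal D$ is nonrandom and $cn/\log n\le N\le n$. All bounds are uniform in $A$, $N$ and the law. We write $Pg$ for the expectation over a new observation, with fitted functions held fixed. For a vector of functions $V$, let $[\![V]\!]=\sup_{\|v\|=1}\|v^TV\|_*$.

Put
$$r_n=n^{-\beta/(2\beta+1)}\log n,\qquad\delta=\sqrt{dK/n}\,\log^2n,\qquad\omega^2=b+\delta^2/b^2.$$
The assumption on $\gamma$ gives $\delta^2/b^2\le Cn^{\gamma+\alpha(1+\gamma)-1}\log^7n\to0$. Also $db^{2\ell}\le1/(nb^2)\le\delta^2/b^2$. Therefore
$$\omega\to0,\qquad\delta\le b\omega,\qquad\sqrt d\,r_n=o(\delta),\qquad d\Big(\frac{r_n^2}b+\frac K{Nb}+b^{2\ell}\Big)\le C\omega^2.\tag{A.1}$$
We also have
$$K^{-\beta}+b^{\ell+1}+r_n\Big(r_n+b^\ell+\frac K{Nb}\Big)=o\{(nd)^{-1/2}\}.\tag{A.2}$$
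The terms $K^{-\beta}$, $b^{\ell+1}$ and $r_nb^\ell\le b^{\ell+1}$ are handled by the definitions of $K$ and $b$. Since $\gamma<(2\beta-1)/(2\beta+1)$ and $\beta\ge1$, both $\sqrt{nd}\,r_n^2$ and $r_n^2K$ tend to zero. Finally, $\sqrt{nd}\,r_nK/(Nb)\le Cr_n\sqrt K\,\delta/b\to0$.

Let $F_b(y|x)=E\{G(y-Y)|X=x\}=\int F(y-bu|x)\mathcal K(u)\,du$. By (C2) and Taylor's formula,
$$|F_b-F|\le Cb^{\ell+1},\qquad|F_b'-f|\le Cb^\ell,\qquad|F_b^{(k)}|\le C\quad(k\le\ell+1).\tag{A.3}$$
The same bounds hold given $X_j$ alone. By scaling, for $1\le k\le\ell$,
$$\int G^{(k)}(y)^2dy\le Cb^{1-2k},\qquad\int\{G(u-y)-G(u'-y)\}^2dy\le C(u-u')^2/b.\tag{A.4}$$
Since $f\le C$, (A.4) also bounds the corresponding conditional expectations.

For a function $\phi(X)$, let $h_j=E(\phi|X_j)-E\phi$. Then $\sum_j\|h_j\|_2^2=E(\phi\sum_jh_j)$, so (C3) and the Cauchy–Schwarz inequality give
$$\sum_{j\in\mathcal D}\operatorname{Var}\{E(\phi|X_j)\}\le C\|\phi\|_2^2.\tag{A.5}$$
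Lastly, (C1) and (C2) imply that, for bounded $u$,
$$\{m_j(x)-u\}\{\tau_j-F_j(u|x)\}\ge c\{m_j(x)-u\}^2.\tag{A.6}$$

**Proof of Proposition 1.** Taking $u=0$ in (A.6) gives
$$c\le E[m_j\{\tau_j-I(Y\le0)\}]\le|Em_j|+|E\{m_jI(Y\le0)\}|.$$
For any variable $\xi$, the upper eigenvalue bound gives $\sum_j\{E(m_j\xi)\}^2\le CE\xi^2$. Squaring the display and summing over $j$ yields $p\le C$. $\square$

**Lemma 1.** *We have $\sum_{j\in\mathcal D}[\sigma_j^2+\operatorname{Var}\{f_{oj}(X_j)\}]\le C$. Consequently $s\le|\mathcal D|\le Cd$ and $\sum_{j\ge1}\theta_{oj}^2\le C$.*

**Proof of Lemma 1.** Let $g$ be $F$ or $f$, and put $\zeta_j(y)=E\{g(y|X)|X_j\}-Eg(y|X)$. On a fixed interval $\mathcal I$ containing every $\mu_j$,
$$\zeta_j(\mu_j)^2\le C\int_{\mathcal I}\{\zeta_j(y)^2+\zeta_j'(y)^2\}\,dy.$$
Applying (A.5) to the bounded functions $g(y|\cdot)$ and $\partial_yg(y|\cdot)$ gives
$$\sum_{j\in\mathcal D}\big[\operatorname{Var}\{F_j(\mu_j|X_j)\}+\operatorname{Var}\{f_j(\mu_j|X_j)\}\big]\le C.$$
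By (A.6), $c\sigma_j^2\le-\operatorname{Cov}\{m_j,F_j(\mu_j|X_j)\}$, so $\sigma_j^2\le C\operatorname{Var}\{F_j(\mu_j|X_j)\}$. It remains to note that $|f_{oj}-f_j(\mu_j|\cdot)|\le C|m_j-\mu_j|$. $\square$

The pilot and weight steps are equivariant under rescaling of the regressors. We may therefore divide the $j$th coordinates of $\tilde{\mathcal M}$ and $\hat{\mathcal M}$ by $\sigma_j$, and call the results $\tilde Z$ and $\hat Z$. Then $\tilde w$ and $w_{[t]}$ become $\tilde\theta$ and $\vartheta_t$, and $\tilde H$ now denotes the rescaled matrix. We have $q=\theta_o^TZ$, and optimality of $w_o$ gives $P(Z\chi)=0$.

**Lemma 2.** *(a) Suppose that $u\ge1$ and that $1/k$ and $ku/N$ are sufficiently small. With probability at least $1-2ke^{-u}$, the piecewise polynomial fit with $k$ cells is uniformly within $C(k^{-\beta}+\sqrt{ku/N})$ of $m_j$.*

*(b) With probability tending to one,*
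$$\max_{j\in A}\|\tilde m_j-m_j\|_\infty\le Cr_n,\qquad\|\tilde\theta-\theta_o\|+\|\tilde q-q\|_*\le\delta,\qquad\|\tilde H-H\|\le C\sqrt b\,\omega.\tag{A.7}$$

**Proof of Lemma 2.** For a regressor vector $V$, a fixed $v^*$ and a sample of size $N'$, symmetrization and contraction give
$$E\sup_{\|v-v^*\|\le r}\big|(\mathbb P_{N'}-P)\{\rho_\tau(Y-v^TV)-\rho_\tau(Y-v^{*T}V)\}\big|\le4r\sqrt{P\|V\|^2/N'}.\tag{A.8}$$

(a) With probability at least $1-e^{-u}$, a given cell contains $N'\ge cN/k$ observations. Condition on their indices. Let $V$ be the vector of monomials in the coordinate rescaled to that cell, and let $v^*$ give the Taylor polynomial of $m_j$.

For small $r$, (C1) and (C2) show that the conditional risk on $\|v-v^*\|=r$ exceeds that at $v^*$ by at least $cr^2-Ck^{-2\beta}$. By (A.8) and the bounded differences inequality, the empirical fluctuation is at most $Cr\sqrt{u/N'}$ with probability at least $1-e^{-u}$. Take $r$ to be a large multiple of $k^{-\beta}+\sqrt{ku/N}$. Convexity places every minimizer inside the sphere, and a union bound over cells proves (a).

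(b) The first bound follows from (a) with $u=3\log n$. The vector $((\mathbb P_N-P)\tilde m_j/\sigma_j)_j$ then has mean square at most $Cd/N$. Thus (C3) gives $\varrho:=[\![\tilde Z-Z]\!]=O_p(\sqrt d\,r_n)$.

The population check risk of $\theta^T\tilde Z$ has gradient of norm at most $C\varrho$ at $\theta_o$. Near $\theta_o$, its Hessian is within $C(\varrho+\|\theta-\theta_o\|)$ of $H$. By (A.8) and convexity,
$$\|\tilde\theta-\theta_o\|=O_p(\varrho+\sqrt{d/N})=o_p(\delta).$$
This gives the second bound.

By (A.3), the conditional mean of $\tilde H$ is within $C(b^\ell+\delta)$ of $H$. For its fluctuation we use the following inequality of Tropp (2016). For independent centered symmetric $k\times k$ matrices $Q_i$,
$$\Big(E\Big\|\sum_iQ_i\Big\|^2\Big)^{1/2}\le C\sqrt{\log(2k)}\,\Big\|\sum_iEQ_i^2\Big\|^{1/2}+C\log(2k)\Big(E\max_i\|Q_i\|^2\Big)^{1/2}.$$
Since $[\![\tilde Z]\!]\le C$, we have $\|P(\|\tilde Z\|^2\tilde Z\tilde Z^T)\|\le Cd$. The maximum of $\|\tilde Z\|^4$ over a fold has mean at most $Cd^2\log^2n$. By (A.4) and $|G'|\le C/b$, the fluctuation is
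$$O_p\Big(\sqrt{\frac{d\log n}{Nb}}+\frac{d\log^2n}{Nb}\Big)=o_p(\delta/\sqrt b).$$
This proves the third bound. $\square$

With $a_j$ as in (5), define
$$\mathcal N(\phi,v)^2=\sum_{j\in A}\|a_j\|^2+(P\phi)^2\sum_{j\in A}v_j^2.$$
We have $\|\operatorname{Cov}\{\phi,B(X_j)\}\|^2\le C\operatorname{Var}\{E(\phi|X_j)\}$. Hence (A.5), Lemma 1 and (C6) give
$$\mathcal N(\phi,v)\le C\|\phi\|_2\max_{j\in A}\frac{|v_j|}{\sigma_j}\le C\sqrt d\,\|\phi\|_2\|v\|,\qquad\mathcal N(\chi,v)\le C\|v\|.\tag{A.9}$$

**Lemma 3.** *Each of the two sums in (5), the second with its factor $E\phi$, has $L_2$ norm at most $C\kappa\,\mathcal N(\phi,v)$.*

**Proof of Lemma 3.** For the second sum, use (C4). Write the first as $L(X,Y)$, where
$$L(X,y)=\sum_ju_jh_{jy},\qquad u_j=a_j^TJ_j^{-1}B(X_j),\qquad h_{jy}=\tau_j-G\{m_j(X_j)-y\}.$$
The function $L(X,y)$ is constant in $y$ on each side of a fixed bounded interval, and $f\le C$. Thus, for a larger fixed interval $\mathcal I$,
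$$EL(X,Y)^2\le C\int_{\mathcal I}EL(X,y)^2\,dy.\tag{A.10}$$
By (C3), $\operatorname{Var}L(X,y)\le C\mathcal N^2$.

To bound the mean, write $1=\iota^TB$. Then $E(f_{oj}u_j)=a_j^T\iota=0$, so $|Eu_j|\le C|\operatorname{Cov}(u_j,f_{oj})|$. It follows that
$$\{EL(X,y)\}^2\le C\mathcal N^2\sum_{j\in A}(\operatorname{Var}f_{oj}+\operatorname{Var}h_{jy}).\tag{A.11}$$
By (A.4), $\int_{\mathcal I}\operatorname{Var}(h_{jy})\,dy\le C\min(1,\sigma_j^2/b)$. Lemma 1 finishes the proof. $\square$

In Lemmas 4 and 5 we condition on a pilot satisfying (A.7), and $\mathbb E$ is the expectation over the other folds. A bar denotes the $\mathbb E$-mean; for example, $\bar Z=\mathbb E\hat Z$. We write $\mathbb L\Lambda[\phi,v]$ for the result of applying $\mathbb P_N-P$ to (5). Here the fold of $\hat U_j$ is used for the first sum, and the centering fold in (2) for the second.

**Lemma 4.** *(a) $\mathbb E[\![\hat Z-Z]\!]^2\le C\delta^2$.*

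*(b) $[\![\bar Z-Z]\!]=o(n^{-1/2})$.*

*(c) For nonrandom $\phi$ and $v$,*
$$\mathbb E\big(P\{\phi v^T(\hat Z-\bar Z)\}-\mathbb L\Lambda[\phi,v]\big)^2\le C\omega^2\mathcal N(\phi,v)^2/N.$$
*In particular, by Lemma 3,*
$$\mathbb E\big(P\{\phi v^T(\hat Z-\bar Z)\}\big)^2\le C\mathcal N(\phi,v)^2/(Nb).\tag{A.12}$$

**Proof of Lemma 4.** The matrices $J_j,\hat J_j,\hat R_j$ are block diagonal, with one block of fixed size for each cell $I$. By (A.3) and (A.4),
$$\|\mathbb E\hat J_{jI}-J_{jI}\|\le C(b^\ell+r_n),\qquad\mathbb E\|\hat J_{jI}-\mathbb E\hat J_{jI}\|^2\le CK/(Nb).$$
The map $\hat J_{jI}\mapsto\hat R_{jI}$ is bounded and Lipschitz, and it equals inversion on a ball of fixed radius around $J_{jI}$. Its linearization error at $J_{jI}$ is therefore at most $C\|\hat J_{jI}-J_{jI}\|^2$ everywhere. Hence
$$\|\bar R_{jI}-J_{jI}^{-1}\|\le C\Big(b^\ell+r_n+\frac K{Nb}\Big),\qquad\mathbb E\|\hat R_{jI}-J_{jI}^{-1}\|^2\le C\Big(b^{2\ell}+r_n^2+\frac K{Nb}\Big).\tag{A.13}$$
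Also,
$$E\{\tau_j-G(\tilde m_j-Y)|X_j\}=f_{oj}(m_j-\tilde m_j)+O(r_n^2+b^{\ell+1}),\tag{A.14}$$
so $\|\bar U_{jI}\|\le Cr_n/\sqrt K$.

(a) We have $\|\hat m_j-m_j\|_\infty\le Cr_n+C\sqrt K\max_I\|\hat U_{jI}-\bar U_{jI}\|$. Bernstein's inequality, applied to the $O(dK)$ coordinates, gives
$$\mathbb E\max_j\|\hat m_j-m_j\|_\infty^2\le C(r_n^2+K\log n/N)\le C\delta^2/d.\tag{A.15}$$
Apply (C3) to the $P$-centered part of $\hat Z-Z$. The remaining vector $((\mathbb P_N-P)\hat m_j/\sigma_j)_j$ has mean square at most $Cd/N$.

(b) The partitions are nested, so $m_j-\tilde m_j=B^Tc_j+O(K^{-\beta})$ uniformly, for some vector $c_j$. By (A.14),
$$\sqrt K\,\|\bar U_{jI}-J_{jI}c_{jI}\|\le C(K^{-\beta}+r_n^2+b^{\ell+1}).$$
Independence gives $\bar m_j=\tilde m_j+B^T\bar R_j\bar U_j$. By (A.13), $\|\bar m_j-m_j\|_\infty$ is at most a constant times the left side of (A.2). Since $\bar Z_j=(\bar m_j-P\bar m_j)/\sigma_j$, (C3) proves (b).

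(c) By definition,
$$P\{\phi v^T(\hat Z-\bar Z)\}=\sum_ja_j^T(\hat R_j\hat U_j-\bar R_j\bar U_j)-(P\phi)(\mathbb P_N-P)\sum_jv_j\hat m_j/\sigma_j.$$
By (C3) and (A.15), replacing $\hat m_j$ by $m_j$ in the last term costs at most $C\delta^2\mathcal N^2/N$ in mean square. The $j$th summand of the first term equals
$$a_j^TJ_j^{-1}(\hat U_j-\bar U_j)+a_j^T(\hat R_j-J_j^{-1})(\hat U_j-\bar U_j)+a_j^T(\hat R_j-\bar R_j)\bar U_j.$$
In the first piece, replacing $\tilde m_j$ by $m_j$ costs $C\|a_j\|^2r_n^2/(Nb)$, by (A.4). The second piece has mean square at most $CN^{-1}\mathbb E\|(\hat R_j-J_j^{-1})a_j\|^2$, which (A.13) bounds block by block.

For the third piece, delete from $\hat J_j$ the summand of one observation, lying in cell $I$. This changes $a_j^T\hat R_j\bar U_j$ by at most $C\|a_{jI}\|\sqrt K\,r_n|G'(\tilde m_j-Y)|/N$. The Efron–Stein inequality and (A.4) then bound the variance by $C\|a_j\|^2r_n^2/(Nb)$.

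Sum these errors by Minkowski's inequality, use $(\sum_j\|a_j\|)^2\le Cd\,\mathcal N^2$, and apply (A.1). $\square$

**Lemma 5.** *Let $\|e\|=1$, $v=H^{-1}e$, $\phi_e=f_ov^TZ$ and $\psi_o=\tau-G(q-Y)$. Then*
$$e^T(\vartheta_{4\ell+5}-\theta_o)=(\mathbb P_N-P)(v^TZ\psi_o)+\mathbb L^{(0)}\Lambda[\chi,v]-\mathbb L^{(1)}\Lambda[\phi_e,\theta_o]+\mathcal R_e,\tag{A.16}$$
*where $\sup_e\mathbb E\mathcal R_e^2=o(1/N)$. The folds are those of the last application of (3), and $\mathbb L^{(i)}$ refers to $\hat Z^{(i)}$.*

**Proof of Lemma 5.** Integrating out $Y$ in $\hat\psi$, and then using independence of the copies, gives
$$\Psi=\tau-\sum_{k=0}^\ell\frac{F_b^{(k)}(\tilde q|\cdot)}{k!}D_1\cdots D_k,\qquad\bar\Psi=\tau-\sum_{k=0}^\ell\frac{F_b^{(k)}(\tilde q|\cdot)}{k!}\bar D^k,$$
where $\bar D=\bar\vartheta_t^T\bar Z-\tilde q$. The number of iterations is fixed, so constants may depend on $t$.

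*Step 1: size.* We show by induction that $\mathbb E\|\vartheta_t-\theta_o\|^2\le C\delta^2$. The case $t=0$ is (A.7). Suppose the claim holds at $t$, and write
$$D_i=(\vartheta_t^{(i)}-\theta_o)^T\hat Z^{(i)}+\theta_o^T(\hat Z^{(i)}-Z)+q-\tilde q.$$
The intercept coordinate of $\hat Z^{(i)}-Z$ is zero. Independence and Lemmas 1 and 4(a) therefore give $\mathbb E\|D_i\|_*^2\le C\delta^2$, and hence $\|\bar D\|_*\le C\delta$.

Hölder's inequality, independence, (A.3) and (A.4) now give $\mathbb E\|\Psi-\chi\|_2^2\le C\delta^2$ and, for unit vectors $u$,
$$\mathbb E\|u^T\hat Z^{(0)}\hat\psi-u^TZ\psi_o\|_2^2\le C\delta^2/b+C\sum_{k=1}^\ell b^{1-2k}\delta^{2k}\le C\delta^2/b.\tag{A.17}$$
Thus $(\mathbb P_N-P)(\hat Z^{(0)}\hat\psi)$ has mean square at most $Cd/N\le C\delta^2$. The vector $P(\hat Z^{(0)}\hat\psi)=P(\hat Z^{(0)}\Psi-Z\chi)$ also has mean square at most $C\delta^2$. By (3), the claim holds at $t+1$.

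*Step 2: mean.* We have $\bar\vartheta_{t+1}=\bar\vartheta_t+\tilde H^{-1}P(\bar Z\bar\Psi)$. Taylor's formula, (A.3) and Lemma 4(b) give
$$\|\bar\Psi-\{\tau-F(\bar\vartheta_t^TZ|\cdot)\}\|_2\le C(\delta^{\ell+1}+b^{\ell+1}+[\![\bar Z-Z]\!])=o(n^{-1/2}).$$
Consequently, in Euclidean norm,
$$P(\bar Z\bar\Psi)=-H(\bar\vartheta_t-\theta_o)+O(\|\bar\vartheta_t-\theta_o\|^2)+o(n^{-1/2}).$$
By (A.7) and Step 1,
$$\|\bar\vartheta_{t+1}-\theta_o\|\le C\sqrt b\,\|\bar\vartheta_t-\theta_o\|+o(n^{-1/2}).$$
Since $b^{\ell+1}=o(n^{-1/2})$, for $t\ge2\ell+2$ we obtain
$$\|\bar\vartheta_t-\theta_o\|+\|\bar\Psi-\chi\|_2=o(n^{-1/2}),\qquad\max_{j\in A}|\bar\vartheta_{tj}|/\sigma_j\le C.\tag{A.18}$$

*Step 3: variance bounds.* Let $t\ge2\ell+2$, and put $W_t=N\|\operatorname{Cov}(\vartheta_t)\|+1/b$. We have
$$D_i-\bar D=(\vartheta_t^{(i)}-\bar\vartheta_t)^T\hat Z^{(i)}+\bar\vartheta_t^T(\hat Z^{(i)}-\bar Z).\tag{A.19}$$
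For the first term, condition on $\hat Z^{(i)}$. For the second, use (A.9), (A.12) and (A.18). This gives, for nonrandom $\phi$,
$$\mathbb E\big(P\{\phi(D_i-\bar D)\}\big)^2\le CW_t\|\phi\|_2^2/N.\tag{A.20}$$

Next use the identity
$$D_1\cdots D_k-\bar D^k=\sum_{i=1}^kD_1\cdots D_{i-1}(D_i-\bar D)\bar D^{k-i}.$$
Apply (A.20) to each term, conditionally on the other factors. Define $\pi_k$ by $1/\pi_k=1/2-(k-1)/(2\ell+2)$. For $1\le k\le\ell$ and nonrandom $h$, Hölder's inequality gives
$$\mathbb E\big(P\{h(D_1\cdots D_k-\bar D^k)\}\big)^2\le CW_t\delta^{2(k-1)}\|h\|_{\pi_k}^2/N.\tag{A.21}$$

If $h=1$, or $h$ is a centered coordinate of $B(X_j)$, then $\|h\|_{\pi_k}\le CK^{(k-1)/(2\ell+2)}\le Cb^{1-k}$. Since $\delta\le b$ and $F_b^{(k)}$ is bounded, such $h$ satisfy $\mathbb E(P\{h(\Psi-\bar\Psi)\})^2\le CW_t/N$. Summing over the $O(K)$ coordinates of $B$, we obtain, for nonrandom $u$,
$$\mathbb E\,\mathcal N(\Psi-\bar\Psi,u)^2\le CdKW_t\|u\|^2/N\le C\delta^2W_t\|u\|^2.\tag{A.22}$$

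*Step 4: linearization.* Let $\tilde v=\tilde H^{-1}e$, so that $\|\tilde v-v\|^2\le Cb\omega^2$. By (3),
$$e^T(\vartheta_{t+1}-\bar\vartheta_{t+1})=e^T(\vartheta_t^{(1)}-\bar\vartheta_t)+\Pi_1+\Pi_2+\Pi_3+\Pi_4,$$
where
$$\begin{aligned}\Pi_1&=(\mathbb P_N-P)(\tilde v^T\hat Z^{(0)}\hat\psi),&\Pi_2&=P\{\bar\Psi\,\tilde v^T(\hat Z^{(0)}-\bar Z)\},\\ \Pi_3&=P\{\tilde v^T\bar Z(\Psi-\bar\Psi)\},&\Pi_4&=P\{(\Psi-\bar\Psi)\tilde v^T(\hat Z^{(0)}-\bar Z)\}.\end{aligned}$$
Call a term *negligible* if its mean square is at most $C\omega^2bW_t/N$. Note that $bW_t\ge1$ and $d/(nb)\le\omega^2$.

By (A.17), $\Pi_1-(\mathbb P_N-P)(v^TZ\psi_o)$ is negligible.

By (A.9) and (A.18), $\mathcal N(\bar\Psi-\chi,\tilde v)^2\le Cd/n$ and $\mathcal N(\chi,\tilde v-v)^2\le Cb\omega^2$. Lemma 4(c) then shows that $\Pi_2-\mathbb L^{(0)}\Lambda[\chi,v]$ is negligible.

The copy $\hat Z^{(0)}$ is independent of $\Psi$. Hence (A.12) and (A.22) give $\mathbb E\Pi_4^2\le C\delta^2W_t/(Nb)$, and $\Pi_4$ is negligible.

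In $\Pi_3$, the terms with $k\ge2$ are negligible by (A.21). Also $\|\tilde v^T\bar ZF_b'(\tilde q|\cdot)-\phi_e\|_2^2\le Cb\omega^2$. By (A.19) and (A.20), $\Pi_3$ therefore equals
$$-(\vartheta_t^{(1)}-\bar\vartheta_t)^TP(\phi_e\hat Z^{(1)})-P\{\phi_e\bar\vartheta_t^T(\hat Z^{(1)}-\bar Z)\}$$
up to a negligible term. Since $P(\phi_eZ)=Hv=e$, the first part cancels $e^T(\vartheta_t^{(1)}-\bar\vartheta_t)$, with an error of mean square at most $C\delta^2W_t/N$. Since $\mathcal N(\phi_e,\bar\vartheta_t-\theta_o)^2\le Cd/n$ and $\mathcal N(\phi_e,\theta_o)\le C$, the second part is $-\mathbb L^{(1)}\Lambda[\phi_e,\theta_o]$ plus a negligible term.

Thus $e^T(\vartheta_{t+1}-\bar\vartheta_{t+1})$ is the sum of the three linear terms in (A.16) and a negligible term. Lemma 3 gives
$$W_{t+1}\le C/b+CbW_t.$$
Step 1 gives $W_{2\ell+2}\le Cn$, and $nb^{2\ell+2}\le1$. Hence $W_{4\ell+4}\le C/b$. At the last iteration, negligible terms therefore have mean square $O(\omega^2/N)$. Together with (A.18), this proves the lemma. $\square$

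**Proof of Theorem 1.** We begin with $\hat w(A)$. With probability tending to one, (A.7) holds for all $M$ shifts. Each fold plays each role exactly once, so averaging (A.16) gives
$$e^T\{\hat\theta(A)-\theta_o\}=(\mathbb P_{MN}-P)\varphi_e+\mathcal R_e',\tag{A.23}$$
where $\mathcal R_e'$, restricted to that event, has mean square $o(1/n)$ uniformly in $e$. Lemma 3 and (A.9) give $\nu_e\le C\kappa$. The fewer than $M$ unused observations are immaterial, so the expansion in (iii) follows.

Write $\varphi_e=g_e+L_e$, where $L_e$ collects the first sums in the two $\Lambda$ terms. Then $\|g_e\|_*\le C$, $|L_e|\le C\sqrt{dK}$ and $\|L_e\|_2^2\le C/b$. Thus
$$E\varphi_e^4/n\le CdK/(nb)\to0,$$
and Lyapunov's theorem gives the normal limit.

For (i), let $e$ run over an orthonormal basis. The map $e\mapsto EL_e(X,y)$ is linear, so (A.11) gives
$$\sum_e\{EL_e(X,y)\}^2=\sup_{\|u\|=1}\{EL_u(X,y)\}^2\le C|A|.$$
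Also $\operatorname{Var}L_e(X,y)\le C$ for each $e$. By (A.10), $\sum_eE\varphi_e^2\le C(|A|+1)$. Summing the squares in (A.23) proves (i) for $\hat w(A)$.

We now prove (ii). Apply Lemma 2(a) with $u=3\log(np)$ to the screening fits. By (7), with probability tending to one all $p$ of them have uniform error
$$O\big[\{\log(np)/n\}^{\beta/(2\beta+1)}\big]=o(d^{-1/2}).$$
Since $\operatorname{Var}\{(m_j-\mu_j)^2\}\le C\sigma_j^2$, Bernstein's inequality shows that the empirical standard deviations of the $m_j(X_j)$ are simultaneously within $C\sqrt{\log(np)/n}$ of the $\sigma_j$. Hence $\max_j|\tilde\sigma_j-\sigma_j|=o_p(d^{-1/2})$. With probability tending to one, $S\subset\hat A\subset\mathcal D$ and $\tilde\sigma_j/\sigma_j\to1$ uniformly on $\hat A$.

Condition on such a first half. Each block has fold size $N\asymp n/R$. By Lemmas 2, 3 and 5 and Chebyshev's inequality, a given standardized coordinate in a given block has error at most $C\kappa\sqrt{R/n}$ with probability at least $3/4$. Hoeffding's inequality and a union bound yield
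$$\Pr\Big(\max_{j\in\hat A}\sigma_j|\check w_j-w_{oj}|>C\kappa\sqrt{R/n}\Big)\le Cd\,e^{-R/8}\le Ce^{-R/16}\to0.$$
By (7), $\hat S=S$ with probability tending to one. On this event $\hat w=\hat w(S)$, which gives (i) and (iii) for $\hat w$. $\square$

**Proof of Theorem 2.** The notation introduced here is local to this proof. It suffices to take $p=d$, since independent uniform predictors can be added.

*Step 1: construction.* Let $L=\lfloor(n^2/\log n)^{1/(2\beta+1)}\rfloor$, so that $\epsilon_n\le C\sqrt{dL}/n$. For coefficients $\xi=(\xi_{kl},\xi_{kl}')$ and $2\le k\le d$, define
$$g(x)=\sqrt{\frac2{d-1}}\cos2\pi x,\qquad\zeta_k(x)=\frac1{\sqrt{(d-1)L}}\sum_{l=L+1}^{2L}(\xi_{kl}\cos2\pi lx+\xi_{kl}'\sin2\pi lx).$$
Let $X_2,\dots,X_d$ be uniform and $\varepsilon_1,\varepsilon_2$ standard normal, all independent. Put $T=\sum_kg(X_k)$ and $\Xi=\sum_k\zeta_k(X_k)$. For small constants $c_1,c_2>0$, chosen in that order, and $t\in\{0,\pm c_2\epsilon_n\}$, set
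$$Y^\circ=T+t(\varepsilon_1-\Xi),\qquad Y=Y^\circ+\varepsilon_2,\qquad U=\tanh\{T+c_1(\varepsilon_1+\Xi)\}.$$
Given all these variables, draw $X_1$ from the density $1+(x-\tfrac12)U$ on $[0,1]$. Denote the law of $(X,Y)$ by $P_{t,\xi}$.

Give $\xi$ independent standard normal entries, and let
$$\mathcal G=\Big\{\xi:\ \max_k\|\zeta_k\|_\infty\le C\sqrt{(\log n)/d},\ \ \|\Xi\|_2^2\le2\Big\}.$$
Each $\zeta_k(x)$ is $N(0,1/(d-1))$, and $\|\zeta_k\|_\infty$ is at most twice the maximum of $|\zeta_k|$ over a grid of $O(L)$ points. Also $\|\Xi\|_2^2$ is the average of the squared entries of $\xi$. Hence $\Pr(\mathcal G)\to1$. Fix $\xi\in\mathcal G$ in Steps 2 and 3.

*Step 2: marginal functions.* The variable $\varepsilon_2$ is independent of $(X,Y^\circ)$, so $f(y|x)$ has bounded derivatives of every order in $y$. Since $E\{(Y^\circ)^2|X_j\}\le C$, the $m_j$ are bounded and the $f_j(y|x)$ are bounded below for bounded $y$. These bounds do not depend on $c_1$. Thus (C2) holds.

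For $k\ge2$, independence gives $m_k-\mu_k=g-t\zeta_k$. Hence $1/d\le\sigma_k^2\le2/d$ and $\|Z_k\|_\infty\le C$. Bernstein's inequality for trigonometric polynomials bounds the Hölder norm of $t\zeta_k$ by
$$C|t|L^\beta\sqrt{(\log n)/d}\le CL^{\beta+1/2}\sqrt{\log n}/n\le C.$$

The value $m_1(x)$ is the root $y$ of
$$\Gamma(y,u):=E[(1+uU)\{\Phi(y-Y^\circ)-\tau\}]=0,\qquad u=x-\tfrac12,$$
where $\Phi$ is the standard normal distribution function. All derivatives of $\Gamma$ are bounded, and $\partial_y\Gamma\ge c$ for bounded $y$. So $m_1$ has bounded derivatives of every order. At a root,
$$\partial_u\Gamma=\frac{\operatorname{Cov}\{U,\Phi(y-Y^\circ)\}}{1+uEU}.$$
With $T'$ an independent copy of $T$, and $y$ bounded,
$$\operatorname{Cov}\{\tanh T,\Phi(y-T)\}=\tfrac12E[(\tanh T-\tanh T')\{\Phi(y-T)-\Phi(y-T')\}]\le-c.$$
Indeed, the integrand is nonpositive and is at most $-c(T-T')^2$ on bounded sets, while $ET^2=1$ and $ET^4\le3$. The covariance in $\partial_u\Gamma$ differs from this one by $O(c_1+|t|)$. For small $c_1$ we conclude that $m_1'\ge c$, and so $\sigma_1\ge c$.

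The density of $X$ lies in $[1/2,3/2]$, and its ratio to the product of its marginals lies in $[1/3,3]$. Together with the bounds above, this gives (C1), (C3) and the first part of (C4). It also shows that $\Omega=E(ZZ^T)$, with $Z=Z_{\{1,\dots,d\}}$, has eigenvalues in $[1/3,3]$.

*Step 3: weights.* Let $z=\Phi^{-1}(\tau)$ and $\theta^*=(z,0,\sigma_2,\dots,\sigma_d)^T$, so that $\theta^{*T}Z-Y^\circ=z-t\varepsilon_1$. The negative gradient of the check risk at $\theta^*$ is
$$E[Z\{\tau-\Phi(z-t\varepsilon_1)\}]=t\,\Phi'(z)E(Z\varepsilon_1)+O(t^2)$$
in Euclidean norm. The only nonzero coordinate of $E(Z\varepsilon_1)$ is that of $Z_1$. Integration by parts, in $\varepsilon_1$ and in $x$, shows that it equals
$$a:=E(U\varepsilon_1)\int_0^1\frac{m_1(x)}{\sigma_1}\Big(x-\frac12\Big)dx=c_1E(1-U^2)\int_0^1\frac{m_1'(x)x(1-x)}{2\sigma_1}\,dx\ge c.$$
The Hessian at $\theta$ is
$$E\{\Phi'(\theta^TZ-Y^\circ)ZZ^T\}=\Phi'(z)\Omega+O(|t|+\|\theta-\theta^*\|).$$
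By convexity the minimizer is unique and lies within $O(|t|)$ of $\theta^*$. Writing $e_1$ for the coordinate vector of $Z_1$, we get
$$\theta_o=\theta^*+ta\,\Omega^{-1}e_1+O(t^2).$$
Therefore $\theta_{o1}=0$ if $t=0$, and $\theta_{o1}/t\ge c$ otherwise. For $k\ge2$ and small $c_2$, we have $|w_{ok}-1|\le C|t|\sqrt d\le1/2$. Also $\|\chi\|_2\le C|t|\le Cd^{-1/2}$.

Thus (C4)–(C6) hold, and $P_{t,\xi}\in\mathcal P_n$ when $c_*$ is a small multiple of $c_2$. The support is $\{1,\dots,d\}$ if $t\ne0$ and $\{2,\dots,d\}$ if $t=0$.

*Step 4: indistinguishability.* Let $Q_t$ be the mixture of $P_{t,\xi}^{\otimes n}$ over the Gaussian $\xi$. Condition on $(X_{ik})_{i\le n,\,k\ge2}$. Then $(\Xi_i)_{i\le n}$ is centered Gaussian with covariance $I+\Delta$, where $\Delta_{ii}=0$ and
$$\Delta_{ii'}=\frac1{(d-1)L}\sum_{k,l}\cos2\pi l(X_{ik}-X_{i'k}),\qquad i\ne i'.$$
By orthogonality, the Frobenius norm satisfies $E\|\Delta\|_F^2\le n^2/\{2(d-1)L\}$.

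The vector $((\varepsilon_{i1}+\Xi_i)_i,(Y_i-T_i)_i)$ is conditionally centered Gaussian with covariance
$$\Sigma_t=\begin{pmatrix}2I+\Delta&-t\Delta\\-t\Delta&I+t^2(2I+\Delta)\end{pmatrix},\qquad\Sigma_0\succeq I.$$
The $X_{i1}$ are generated from this vector and the conditioning variables by a rule that does not depend on $(t,\xi)$.

If $\|\Sigma_t-\Sigma_0\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,\Sigma_t)$ from $N(0,\Sigma_0)$ is at most $\|\Sigma_t-\Sigma_0\|_F^2/2$. By Pinsker's inequality, their total variation distance is in all cases at most $2\|\Sigma_t-\Sigma_0\|_F$. Hence, for small $c_2$,
$$\operatorname{TV}(Q_t,Q_0)\le C\Big(\frac{|t|n}{\sqrt{dL}}+t^2\sqrt n\Big)\le\frac1{10}.$$

Any test between two of the three mixtures thus has error probabilities summing to at least $4/5$. Conditioning the prior on $\mathcal G$ changes this sum by $o(1)$. Apply this to the sign of $\hat w_1$, as a test between $t=\pm c_2\epsilon_n$, to get the first assertion. Apply it to the event $\{1\in\hat S\}$, as a test between $t=0$ and $t=c_2\epsilon_n$, to get the second. $\square$

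**Proof of Corollary 1.** As $\ell\to\infty$, $(1-\alpha)/(1+\alpha)$ increases to $(2\beta-1)/(2\beta+1)$. Also $\kappa\sqrt R\le Cn^{1/(2\ell+2)}\log n$. Below the threshold, take $\ell$ large and $\lambda=n^{-1/2+\epsilon}/2$ in Theorem 1. Above it, $\epsilon_n\ge n^{-1/2+2\epsilon}$ for all large $n$ and some $\epsilon>0$ not depending on $\ell$, and Theorem 2 applies. $\square$

## References

Bonhomme, S., Jochmans, K., Newey, W. K., Weidner, M., 2026. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W., Kuchibhotla, A. K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. The Annals of Statistics, 19, 760–777.

Chen, J., Li, D., Linton, O., Lu, Z., 2018. Semiparametric ultra-high dimensional model averaging of nonlinear dynamic time series. Journal of the American Statistical Association, 113, 919–932.

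De Gooijer, J. G., Zerom, D., 2019. Semiparametric quantile averaging in the presence of high-dimensional predictors. International Journal of Forecasting, 35, 891–909.

Fan, J., Feng, Y., Song, R., 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. Journal of the American Statistical Association, 106, 544–557.

Guo, C., Lv, J., Yang, H., Tu, J., Tian, C., 2023. Semiparametric model averaging for ultrahigh-dimensional conditional quantile prediction. Acta Mathematica Sinica, English Series, 39.

Guo, C., Zhang, W., 2022. Model averaging based semiparametric modelling for conditional quantile prediction. arXiv:2203.09816.

He, X., Wang, L., Hong, H. G., 2013. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. The Annals of Statistics, 41, 342–369.

Horowitz, J. L., 1998. Bootstrap methods for median regression models. Econometrica, 66, 1327–1351.

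Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Li, D., Linton, O., Lu, Z., 2015. A flexible semiparametric forecasting model for time series. Journal of Econometrics, 187, 345–357.

Lv, J., Ma, S., 2026. Optimal conditional quantile prediction via model averaging of partially linear additive models. Statistica Sinica, 36, 147–169.

Newey, W. K., 1994. The asymptotic variance of semiparametric estimators. Econometrica, 62, 1349–1382.

Newey, W. K., Robins, J. M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics, 3, 1305–1321.

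Tropp, J. A., 2016. The expected norm of a sum of independent random matrices: an elementary approach. In: High Dimensional Probability VII. Birkhäuser, 173–202.

Tu, J., Yang, H., Guo, C., 2018. Semiparametric model averaging for high dimensional conditional quantile prediction. arXiv:1809.01364.

Tu, J., Yang, H., Guo, C., Lv, J., 2021. Model averaging marginal regression for high dimensional conditional quantile prediction. Statistical Papers, 62.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli, 24, 3683–3710.

Zhang, Y., Liu, L., Zhang, Z., 2026. Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
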